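\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title[Resolution limits of graph recovery]{Resolution limits of graph
recovery from linear measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Henrion and Lasserre recover the graph of a function from its moments by
minimizing a linear criterion over measures, in analogy with
super-resolution. We ask how much a good choice of criterion can gain when the
moments are known only up to degree $m$. The signals are univariate steps with
one jump, and the error is the mean square vertical distance between the graph
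and the worst optimal measure. We show that no continuous criterion, even one
that is nonconvex and depends on the position and on $m$, has a worst-case
error of smaller order than $1/m$, which the $L^2$ polynomial estimate already
achieves. If the two values of the step lie in a known set of $2k+4$ levels,
then the best position-independent criterion has an error of exact order
$1/(m\log_k m)$, where $\log_k$ is the $k$-fold iterated logarithm. This is
$1/m^2$ for four levels, $1/(m\log m)$ for six and $1/(m\log\log m)$ for
eight. For position-dependent criteria we prove a lower bound of order
$m^{-1-1/(2^{k+1}-1)}$, which is sharp for four levels.
\end{abstract}

\maketitle

\section{Inverse problem: from finitely many moments to a jump}

A signal $f$ is often known only through its moments $\int x^if(x)\,dx$. The
simplest reconstruction from the moments of degree at most $m$ is the $L^2$
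estimate, that is, the orthogonal projection of $f$ onto the polynomials of
degree at most $m$ \cite{hlm}. When $f$ has a jump this estimate oscillates,
and its mean square error is of order $1/m$.

Henrion and Lasserre \cite{hl} look instead for the measure
$\delta_{f(x)}(dy)\,dx$ carried by the graph of $f$. Among the measures $\phi$
that are consistent with the data, they minimize a criterion
$\int c(x,y)\,d\phi$. For a suitable $c$, and when the moments of all degrees
are given, they prove that the graph measure is the only solution of this
linear program (LP). They approximate it with the moment-SOS hierarchy and
extract $f$ with the Christoffel--Darboux kernel \cite{momgraph}. They
interpret their criterion as sparsity-inducing, in analogy with
super-resolution \cite{cf}, and on a step function their reconstruction looks
better than the $L^2$ estimate \cite[\S7.4]{hl}. They give no rate.

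The user is free to choose $c$, so it is natural to ask what the \emph{best}
choice achieves. Steps are the first test. Two steps with one jump each differ
by a function with at most two sign changes, so a step is determined among
steps by its moments of degree at most $2$. Any error on steps is therefore
due to the method and not to a lack of data. Three lines of earlier work bear
on the question.

\subsection*{Entropy}
When $c$ is convex in $y$, the LP is a best entropy problem. Duality and
convergence for such problems, with a fixed entropy, were studied by Borwein
and Lewis \cite{bl1,bl2}.

\subsection*{Known levels}
A function with finitely many jumps that takes only the two extreme admissible
values is determined by finitely many moments. This goes back to the Markov
moment problem \cite{kn}; see \cite{gg,lewis} for stability and \cite{mao} for
Fourier data. For more than two known levels one can use the piecewise linear
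\emph{multi-bang} penalties of Clason and Kunisch \cite{ck}. Clason and Do
\cite{cd} prove their convergence in inverse problems, with rates in the noise
level under a source condition.

\subsection*{Choice of the criterion}
Limits that hold for a whole class of convex penalties are known in noisy
regression with random designs \cite{cm,tyr}, and optimal convex regularizers
for sparse and low-rank models are studied in \cite{tgv}. We know of no such
result for moment data. General rates for the moment-SOS hierarchy, such as
\cite{stl}, concern the distance from a relaxation to a given LP, and not the
choice of that LP.

\subsection*{Contribution}
We consider univariate steps with one jump and exact data, and we measure the
mean square error of the worst optimal solution of the LP.

I. If the values of the step are unknown, then \emph{no} continuous criterion
$c(x,y)$ improves on the order $1/m$ (Theorem \ref{th-all}).

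II. If the values lie in a known finite set, an improvement is always
possible, but it fades very quickly as the set grows. With $2k+4$ levels, the
best criterion $c(y)$ gains a factor of exact order $\log_km$ over the $L^2$
estimate (Theorem \ref{th-levels}). Thus each additional pair of levels
replaces the gain by its logarithm. The optimal order is attained by a
multi-bang penalty whose slopes form a tower of exponentials. With $2k+5$
levels the gain lies between the orders $\sqrt{\log_km}$ and $\log_km$. For
criteria that also depend on $x$, we show that the gain is at most of order
$m^{1/(2^{k+1}-1)}$.

The lower bounds have two sources. First, the dual polynomial of the LP must
cross the slopes of all intermediate levels within a thin layer around the
jump. This forces the slopes of $c$ to grow rapidly. Second, if the slopes of
a criterion $c(y)$ grow too rapidly, then the LP accepts large oscillations at
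a cheap level in exchange for a small saving at an expensive one. The iterated
logarithm results from the balance between the two.

\section{Problem statement}

Let $X:=[-1,1]$, $Y:=[0,1]$ and $I:=[-\frac12,\frac12]$. A \emph{criterion} is
a continuous function $c:X\times Y\to\R$. It is \emph{autonomous} if it
depends on $y$ only. Let $\mathscr Y$ be the set of nonnegative measures on
$X\times Y$ whose marginal on $X$ is the Lebesgue measure. For $m\ge1$ and a
measurable $f:X\to Y$, consider the LP
\begin{equation}\label{lp}
\min_{\phi\in\mathscr Y}\int c\,d\phi\quad\text{s.t.}\quad
\int x^iy\,d\phi=\int_Xx^if(x)\,dx,\quad i=0,\dots,m .
\end{equation}
Up to an affine change of $x$, this is the LP of \cite[\S3]{hl} with a free
criterion and finitely many measurements. Its error is
\[
e_m(c,f):=\sup\Big\{\int(y-f(x))^2\,d\phi\ :\ \phi
\text{ is optimal in \eqref{lp}}\Big\}.
\]
The best optimal solution would not be a meaningful choice here, because for
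$c=0$ the true graph is optimal.

For $A\subset Y$, let $\mathscr S(A)$ be the set of \emph{steps}
\[
f=a\,1_{[-1,\xi)}+b\,1_{[\xi,1]},\qquad a,b\in A,\quad \xi\in I,
\]
and let $E_m(c,A):=\sup_{f\in\mathscr S(A)}e_m(c,f)$.

\begin{problem}{\bf Best criterion.}
Find the order of magnitude of
\[
\mathscr E_m(A):=\inf_cE_m(c,A)\qquad\text{and}\qquad
\mathscr E^0_m(A):=\inf_{c\ \mathrm{autonomous}}E_m(c,A).
\]
\end{problem}

In both infima the criterion may depend on $m$ and $A$.

\subsection*{Further notations}
We write $\R[x]_m$ for the real polynomials of degree at most $m$, $T_n$ for
the Chebyshev polynomial of degree $n$, and $|Z|$ for the Lebesgue measure of
a set $Z$. We put $\log_0m:=m$ and $\log_{k+1}m:=\log\log_km$. The letters $C$
and $\kappa$ denote positive constants that may change from line to line. They
are absolute unless they carry a subscript.

\subsection*{A preliminary result}
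Call a criterion \emph{regular} if $\partial_yc$ is continuous and strictly
increasing in $y$. Part (a) below is standard duality; compare \cite{bl1}.
Part (b) says that nonconvex or nonsmooth criteria offer no advantage.

\begin{proposition}\label{prop-reg}
Let $\mathscr F$ be a set of steps that is compact in $L^1(X)$, each of which
takes a value in $(0,1)$.

{\rm(a)} If $c$ is regular and $f\in\mathscr F$, then there is $p\in\R[x]_m$
such that the only solution of \eqref{lp} is $\delta_{u(x)}(dy)\,dx$, where
$u(x)$ minimizes $y\mapsto c(x,y)-p(x)y$ on $Y$. In particular
\begin{equation}\label{mono}
(u(x)-y)\,(p(x)-\partial_yc(x,y))\ge0\qquad\text{on }X\times Y .
\end{equation}

{\rm(b)} If $c$ is any criterion and
$\varepsilon>\sup_{f\in\mathscr F}e_m(c,f)$, then some regular criterion
$\tilde c$ satisfies $e_m(\tilde c,f)\le\varepsilon$ on $\mathscr F$. If $c$
is autonomous, $\tilde c$ can be taken to be a polynomial in $y$.
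\end{proposition}

All proofs are given in Section \ref{proofs}.

\section{A limit for all criteria}

\begin{theorem}\label{th-all}
For every $m\ge1$ and every criterion $c$, there is a step $f$ with values in
$(0,1)$ such that $e_m(c,f)\ge\kappa/m$. Conversely, $E_m(y^2,Y)\le C/m$.
Hence $\mathscr E_m(Y)$ and $\mathscr E^0_m(Y)$ are both of exact order $1/m$.
\end{theorem}

So the analogy with super-resolution stops short of exact recovery from
finitely many moments, even for a family with three parameters. No criterion
improves on $c=y^2$ by more than a constant factor.

\begin{remark}
The theorem concerns the LP \eqref{lp}, which for a polynomial criterion is
the limit of the semidefinite relaxations when the data are fixed. It does not
restrict other ways of processing the moments, nor penalties on the derivative
of $f$, which can recover jumps exactly \cite{cf}.
\end{remark}

\section{Recovery with known levels}

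\begin{theorem}\label{th-levels}
Let $A\subset Y$ have $N\ge4$ elements, let $k:=\lfloor N/2\rfloor-2$, and let
$m$ be large enough in terms of $N$.

{\rm(a)} If $N$ is even, then
\[
\frac{\kappa_A}{m\log_km}\le\mathscr E^0_m(A)\le\frac{C}{m\log_km}.
\]

{\rm(b)} If $N$ is odd, then
\[
\frac{\kappa_A}{m\log_km}\le\mathscr E^0_m(A)\le\frac{C}{m\sqrt{\log_km}}.
\]

{\rm(c)} In both cases $\mathscr E_m(A)\ge\kappa_A\,m^{-1-1/(2^{k+1}-1)}$.
\end{theorem}

In particular, for $N=4$ both quantities are of exact order $m^{-2}$.

\subsection{The criterion}
Let $N\ge2$ and $K:=\lfloor N/2\rfloor$. Write the levels in increasing order
as $a_{-K},\dots,a_K$, where the index $0$ is omitted if $N$ is even. Given an
integer $w\ge3$, put
\[
(\sigma_0,\sigma_1):=\begin{cases}(0,4)&N\text{ even},\\
(2,8w)&N\text{ odd},\end{cases}\qquad
n_j:=w\sigma_{j-1},\quad\sigma_j:=50^{n_j}\quad(2\le j\le K).
\]
Let $c_w$ be a convex piecewise linear function on $\R$ with kinks at the
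levels and with subdifferentials
\[
\partial c_w(a_j)=[\sigma_{j-1},\sigma_j]=-\partial c_w(a_{-j})
\quad(1\le j\le K),
\]
and $\partial c_w(a_0)=[-2,2]$ if $N$ is odd.

\begin{theorem}\label{th-upper}
Suppose that $4n_j\le m$ for $2\le j\le K$. Then for $c=c_w$ and every
$f\in\mathscr S(A)$, every solution $\phi$ of \eqref{lp} satisfies
\[
\int(y-f(x))^2\,d\phi\le\int|y-f(x)|\,d\phi\le\frac C{mw}.
\]
\end{theorem}

For $N=2$ and $N=3$ there is no restriction on $w$, so $\mathscr E^0_m(A)=0$.
Table \ref{tab} lists the resulting orders.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|cccccc}
levels & $2,3$ & $4$ & $6$ & $8$ & $10$ & all of $Y$\\\hline
$\mathscr E^0_m$ & $0$ & $\frac1{m^2}$ & $\frac1{m\log m}$ &
$\frac1{m\log\log m}$ & $\frac1{m\log\log\log m}$ & $\frac1m$
\end{tabular}
\medskip
\caption{Exact order of the infimum of the error over autonomous
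criteria.\label{tab}}
\end{table}

\begin{remark}
The same orders are achieved by polynomial criteria, to which the moment-SOS
hierarchy applies. For steps with a value in $(0,1)$ this is Proposition
\ref{prop-reg}(b). For a step with both values in $\{0,1\}$, testing the
constraints against $1$ or $x-\xi$ shows that the graph is the only feasible
measure.
\end{remark}

\section{Examples}

\subsection{Four levels}
For $A=\{0,\frac13,\frac23,1\}$, the restriction of $c_w$ to $Y$ is
$4\dist(y,[\frac13,\frac23])$ up to an additive constant, whatever $w$ is.
This one criterion therefore has error $O(m^{-2})$. By Theorem
\ref{th-levels}(c), no criterion $c(x,y)$ has a better order.

\subsection{The trace criterion}
The hierarchy of \cite[\S4.1]{hl} minimizes the trace of the moment matrix of
a fixed order $s\ge1$. On $[0,1]^2$ this corresponds to the regular criterion
$c=\sum_{i+j\le s}x^{2i}y^{2j}$. The relaxation of order $r$ is a relaxation
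of the LP with $m=2r-1$, so its value $\tau_r$ is at most
$\int c(x,u(x))\,dx$. As $c-y^2$ is convex in $y$, Proposition
\ref{prop-reg}(a) gives
\[
c(x,f)-c(x,u)\ge p\,(f-u)+(f-u)^2 .
\]
Now integrate and apply Theorem \ref{th-all}. For every $r$ there is a step
for which the true trace exceeds $\tau_r$ by at least $\kappa/r$.

\section{Proofs}\label{proofs}

\subsection*{Proof of Proposition \ref{prop-reg}}
Let $c$ be any criterion, and let $V_c(\mathbf z)$ be the value of \eqref{lp}
as a function of the right-hand side $\mathbf z\in\R^{m+1}$. It is convex and
finite on the set of feasible $\mathbf z$. The moment vector $\mathbf z(f)$ of
$f\in\mathscr F$ is interior to this set, since any small polynomial can be
added to $f$ on an interval where $0<f<1$. So $V_c$ is continuous at
$\mathbf z(f)$ and has a subgradient there, which we identify with some
$p\in\R[x]_m$. Every optimal measure then minimizes $\int(c-py)\,d\phi$ over
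all of $\mathscr Y$. Hence a feasible measure is optimal if and only if it is
concentrated on the minimizers of $y\mapsto c(x,y)-p(x)y$. This proves (a).

For (b), let $\alpha(x)\le\beta(x)$ be the smallest and largest of these
minimizers. They are semicontinuous, hence measurable. Let $\bar c$ be the
convex envelope of $c$ in $y$, which is again continuous. The function
$\bar c-py$ has the same minimum in $y$ as $c-py$, and attains it exactly on
$[\alpha,\beta]$. The $c$-optimal measures attain this pointwise minimum, so
every $\bar c$-optimal measure is concentrated on $\{\alpha\le y\le\beta\}$.
Replace each of its conditional measures by the measure on $\{\alpha,\beta\}$
with the same mean. The result is $c$-optimal, and its error is no smaller, by
convexity. Thus $e_m(\bar c,f)\le e_m(c,f)$.

Let $c_n$ be the $n$-th Bernstein polynomial of $\bar c$ in $y$, plus $y^2/n$.
It is regular, and $c_n\to\bar c$ uniformly. Suppose that for each $n$ there
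is $f_n\in\mathscr F$ whose $c_n$-optimal measure $\phi_n$ has error greater
than $\varepsilon$. Along a subsequence, $f_n\to f\in\mathscr F$ in $L^1$ and
$\phi_n\to\phi$ weakly. The measure $\phi$ is feasible for $f$, and
\[
\int\bar c\,d\phi=\lim V_{c_n}(\mathbf z(f_n))=V_{\bar c}(\mathbf z(f)),
\]
so it is $\bar c$-optimal. The errors converge, because all marginals equal
$dx$ and $(y-f(x))^2$ is continuous $\phi$-almost everywhere. Hence
$e_m(\bar c,f)\ge\varepsilon$, a contradiction. \qed

\subsection*{Proof of Theorem \ref{th-upper}}
We use an approximate dual certificate, as in the usual Bregman distance
estimates (see \cite{cd}). Let $I(a_i)$ be the interval $\partial c_w(a_i)$
shortened by $1$ at each end. For $q\in\R$ and $y\in Y$,
\[
c_w(y)-c_w(a_i)-q\,(y-a_i)\ge|y-a_i|-\dist(q,I(a_i)).
\]
Take $a_i=f(x)$ and $q=p(x)$ with $p\in\R[x]_m$, and integrate against an
optimal $\phi$. The left side has a nonpositive integral, so
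\begin{equation}\label{cert}
\int|y-f(x)|\,d\phi\le\int_X\dist\big(p(x),I(f(x))\big)\,dx .
\end{equation}

\emph{Two polynomials.} For odd $\nu$, let
\[
S_\nu(s):=\int_0^s\frac{T_\nu(t)^2}{t^2}\,dt\Big/
\int_0^1\frac{T_\nu(t)^2}{t^2}\,dt .
\]
This is an odd polynomial of degree $2\nu-1$. On $[0,1]$ we have
$|T_\nu(t)|=|\sin(\nu\arcsin t)|\le\min\{1,\nu t\}$, and
$|T_\nu(t)|\ge2\nu t/\pi$ if $\nu t\le1$. So the denominator lies in
$[4\nu/\pi^2,2\nu]$, and
\begin{equation}\label{sign}
\tfrac15\min\{1,\nu s\}\le S_\nu(s)\le1,\qquad
1-S_\nu(s)\le\frac C{1+\nu s}\qquad(0\le s\le1).
\end{equation}
Next let $U_n(v):=(T_n(1+v)-1)/(n^2v)$. Recall that $T_n$ is convex on $[1,2]$
with $T_n'(1)=n^2$, and that $|T_n'|\le n^2$ on $[0,1]$. Therefore
\begin{equation}\label{Un}
1\le U_n\le4^n\ \text{ on }[0,1],\qquad
|U_n(v)|\le\min\Big\{1,\frac2{n^2|v|}\Big\}\ \text{ on }[-1,0).
\end{equation}

Let $f$ take the values $a_i$ and $a_j$, where $|i|\le|j|$. Changing $p$ into
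$-p$ if necessary, we may assume that $j\ge0$. If $i=j$, take a constant $p$
in \eqref{cert}. Otherwise put $s:=\pm(x-\xi)/2$, with the sign chosen so that
$f=a_j$ where $s>0$.

\emph{The case $j=1$.} If the two levels are adjacent, let $p:=\sigma_0+s$.
For $x\ne\xi$, $p(x)$ is interior to $\partial c_w(f(x))$. So
$c_w(y)-c_w(f)-p\,(y-f)>0$ off the graph, and the error is zero. Otherwise $N$
is odd and $i=-1$. Let $p:=7wS_\nu(s)$, where $\nu$ is the largest odd integer
with $2\nu-1\le m$. Since $I(a_1)=[3,8w-1]$, \eqref{sign} shows that the
integrand in \eqref{cert} is at most $3$ and vanishes for
$|s|\ge15/(7w\nu)$. This gives the bound.

\emph{The case $j\ge2$.} Put $\sigma:=\sigma_{j-1}\ge4$ and $n:=n_j=w\sigma$.
Let $\nu$ be the largest odd integer with $4n\nu\le m$, so that
$\nu\ge m/(12n)$. Let $\theta:=\operatorname{sign}(i)(\sigma_{|i|-1}+2)$ if
$i\neq0$, and $\theta:=0$ if $i=0$. Then $[\theta-1,\theta+1]\subset I(a_i)$
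and $-\sigma-2\le\theta\le\sigma$. Take
\[
p:=\theta+3\sigma\,U_n(S_\nu(s))^2\in\R[x]_m .
\]
For $s>0$, \eqref{Un} gives $\sigma+1\le p\le4\sigma16^n\le\sigma_j-1$, that
is, $p\in I(a_j)$. For $s<0$, \eqref{sign}, \eqref{Un} and $300\sigma\le n^4$
give
\[
0\le p-\theta\le1+3\sigma\min\Big\{1,\frac{100}{(n^2\nu s)^2}\Big\}.
\]
So the right side of \eqref{cert} is at most
$120\sigma/(n^2\nu)\le1440/(mw)$. \qed

\subsection*{Growth of polynomials}
We use the classical inequalities of Chebyshev, Remez and Bernstein--Walsh
\cite{be,ransford}, and Cartan's estimate in the following form. It is
\cite[Ch.~I, Theorem 11]{levin} with $\eta=1/32$.

\begin{quote}
Let $F$ be entire and $x\in\R$. If $F(x)\ne0$ and $|F(x+z)|\le e^n|F(x)|$ for
$|z|\le6\rho$, then $|F|\ge e^{-7n}|F(x)|$ on $[x-\rho,x+\rho]$, outside a set
of measure at most $\rho/4$.
\end{quote}

\begin{lemma}\label{lem-two}
Let $F$ be entire and $L\ge0$. Suppose that $|F|\le e^L$ on the disc
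$|z|\le r$, and that $|F|\le1$ on one radius of this disc. Then
$|F(z)|\le\exp(2L\sqrt{|z|/r})$ on the disc.
\end{lemma}

\begin{proof}
We may assume that the radius is $[0,r]$. The function $F(r\zeta^2)$ is
bounded by $1$ on the diameter of the upper unit half-disc, and by $e^L$ on
its arc. The harmonic measure of the arc at $\zeta$ is at most
$\frac4\pi\arctan|\zeta|\le2|\zeta|$. Now apply the two-constants theorem
\cite{ransford}.
\end{proof}

A set is \emph{$\rho$-dense} in an interval if it fills at least half of each
subinterval of length $\rho$. Let
\[
\omega(x):=(1-x^2)^{10m}.
\]
This weight confines the analysis to $I$. It lets us treat criteria whose size
varies arbitrarily with $x$.

\begin{lemma}\label{lem-growth}
Let $Q=\omega P$ with $P\in\R[x]_m$. Let $1\le L\le m$ and
$0<\rho\le L/(36m)$, and let $I'\subset I$ be a closed interval of length at
least $1/3$. Suppose that $\{|Q|\le1\}$ is $\rho$-dense in $I'$. If $L<m$,
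suppose also that $\{|Q|\le e^L\}$ is $\rho$-dense in $I$. Then
\begin{align}
|Q(x+z)|&\le e^{C(L+m|z|)}&&(x\in I,\ z\in\mathbb C),\label{global}\\
|Q(x+z)|&\le e^{C\sqrt{mL(\rho+|z|)}}&&(x\in I',\ |z|\le L/(6m)).\label{local}
\end{align}
\end{lemma}

\begin{proof}
Assume that $P\ne0$. By Chebyshev's inequality,
$\max_X|P|\le8^m\max_{|x|\le1/4}|P|$. We have
$\omega(1/2)/\omega(1/4)=(4/5)^{10m}<8^{-m}$, so $\|Q\|:=\max_X|Q|$ is
attained in $I$. Since $\deg Q\le21m$, the Bernstein--Walsh inequality gives
$|Q(x+z)|\le e^{Cm|z|}\|Q\|$ for $x\in I$. If $L<m$, Cartan's estimate at a
maximum point gives $\|Q\|\le e^{L+Cm\rho}\le e^{CL}$. If $L=m$, then
$\|Q\|\le e^{Cm}$ by Remez's inequality, since $|Q|\le1$ on a set of measure
at least $1/12$. This proves \eqref{global}.

Let $M:=\max\{1,\max_{I'}|Q|\}$ and $r:=L/(6m)\le1/6$. For $x\in I'$, one of
$[x-r,x]$ and $[x,x+r]$ lies in $I'$. Lemma \ref{lem-two} and \eqref{global}
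then give
\[
|Q(x+z)|\le Me^{C\sqrt{mL|z|}}\qquad(x\in I',\ |z|\le r).
\]
If $M>1$, apply Cartan's estimate at a point of $I'$ where $|Q|=M$, using
$6\rho\le r$. It gives $1\ge Me^{-C\sqrt{mL\rho}}$, and \eqref{local} follows.
\end{proof}

\subsection*{A consequence of orthogonality}
The next lemma is the source of the iterated logarithm. Growth estimates alone
would allow $H/g$ to be as large as $e^{\kappa\sqrt\Lambda}$. Orthogonality
reduces this to a power of $\Lambda$. Testing against a polynomial with
prescribed signs is the classical device of the Markov moment problem
\cite{kn}.

\begin{lemma}\label{lem-orth}
Let $P\in\R[x]_m$, $0<4g\le H<B$, $\delta>0$ and $\Lambda\ge2$. Let
$h\in L^2(X)$ be real and orthogonal to $\R[x]_m$. Suppose that
\begin{enumerate}
\item[(a)] $hP\ge0$ on $[-1,0)$ and $h\,(P-B)\ge0$ on $(0,1]$;
\item[(b)] $\int h^2\le\delta^2/(2m)$, and $|h|\ge\delta$ on
$\{x<0:|P|>g\}\cup\{x>0:P<H\}$;
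\item[(c)] $|P(z)|\le ge^\Lambda$ for $|z|\le10/m$.
\end{enumerate}
Then $H\le\Lambda^Cg$.
\end{lemma}

\begin{proof}
\emph{Step 1: where $P'$ is small and where it is large.}
The set in (b) has measure at most $1/(2m)$. So $P(x_1)\ge H$ at some
$x_1\in(0,1/m)$, and $|P|\le g$ on at least half of $[-1/m,0]$. In particular
$P$ is not constant. Jensen's formula in the disc $|z-x_1|\le9/m$ shows that
$P^2-g^2$ has at most $2\Lambda$ zeros in $|z-x_1|\le2/m$. Put
\[
r:=\frac1{10m\Lambda},\qquad\eta:=\frac r{240\Lambda^2}.
\]
It follows that $|P|\le g$ on some interval $[x_0-r,x_0+r]\subset[-1/m,0]$.

Suppose that $x\in[x_0,x_1]$, $M\ge g$, and $|P|\le M$ on $[x-r,x]$. By Lemma
\ref{lem-two}, $|P|\le e^2M$ within distance $240\eta$ of $x$. Cauchy's
inequality then gives
\begin{equation}\label{cauchy}
|P'(z)|\le\frac M{16\eta}\qquad(|z-x|\le\eta).
\end{equation}
Taking $x=x_0$ and $M=g$, we obtain $|P'(z_0)|\le g/\eta$ at
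$z_0:=x_0+i\eta$.

Let $x_3$ be the first point to the right of $x_0$ where $|P|=3H/4$. Let $x_2$
be the last point before $x_3$ where $|P|=H/2$. For $x\in[x_2,x_3]$,
\eqref{cauchy} holds with $M=H$. Hence $P$ takes neither of the values $0$ and
$B$ within distance $\eta$ of $[x_2,x_3]$. Moreover, the set
$\Gamma:=[x_2,x_3]\setminus(-\eta,\eta)$ satisfies
\begin{equation}\label{gamma}
\int_\Gamma|P'|\ge H/8,\qquad|h|\ge\delta\ \text{ on }\Gamma .
\end{equation}

\emph{Step 2: counting zeros.}
Let $W$ be the monic polynomial whose zeros, with multiplicity, are those of
$P$ in $[-1,0)$ and those of $P-B$ in $(0,1]$. By (a), $hW$ does not change
sign on either side of $0$. So one of the polynomials $\pm W$, $\pm xW$, call
it $\Omega$, satisfies $h\Omega\ge0$. As $h\neq0$ is orthogonal to $\R[x]_m$,
we have $\deg\Omega\ge m+1$, and so $\deg W\ge m$.

By Rolle's theorem, in any interval of $\R$ the polynomial $W$ has at most two
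more zeros than $P'$. This has three consequences.
\begin{itemize}
\item We have $\deg W\le m+1$, so $\deg\Omega\le m+2$.
\item The polynomial $P'$ has at least $m-2$ real zeros. Its degree is at most
$m-1$, so all its zeros are real.
\item Let $D(t)$ be the number of zeros of $W$ in $(-\infty,t]$ minus that of
$P'$. Then $D(t)\le2$, $D(\infty)-D(t)\le2$ and $D(\infty)\ge1$. Hence
$|D|\le2$.
\end{itemize}

\emph{Step 3: comparing $\Omega$ with $P'$.}
Fix $x\in\Gamma$, and for $t\in\R$ let
\[
\psi(t):=\log\frac{|z_0-t|}{\max\{|x-t|,\eta\}}
=\log\frac{|z_0-t|}{|x+i\eta-t|}+\log\frac{|x+i\eta-t|}{\max\{|x-t|,\eta\}} .
\]
The first term on the right is at most $\log(1+2/(m\eta))$ in absolute value,
and it takes each value at most twice. The second has total variation
$2\log2$. Since $1/(m\eta)=2400\Lambda^3$, the total variation of $\psi$ is at
most $C\log\Lambda$. Also $\psi(\pm\infty)=0$. No zero of $W$ lies within
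distance $\eta$ of $x$, so
\[
\log\frac{|W(z_0)|\,|P'(x)|}{|W(x)|\,|P'(z_0)|}\le\int\psi\,dD
=-\int D\,d\psi\le C\log\Lambda .
\]
Finally $|z_0|/|x|\le2/(m\eta)$. Therefore
\begin{equation}\label{compare}
|\Omega(z_0)|\,|P'(x)|\le\Lambda^C\,\frac g\eta\,|\Omega(x)|
\qquad(x\in\Gamma).
\end{equation}

\emph{Step 4: positivity.}
The polynomial $(\Omega(x)-\Omega(z_0))/(x-z_0)$ has degree at most $m+1$, and
its coefficient of $x^{m+1}$ is real. So its integral against $h$ is real.
Taking imaginary parts, and using the Cauchy--Schwarz inequality and (b),
\[
\eta\int_X\frac{h\,\Omega}{|x-z_0|^2}\,dx
=\operatorname{Im}\Big(\Omega(z_0)\int_X\frac{h}{x-z_0}\,dx\Big)
\le|\Omega(z_0)|\,\delta\sqrt{\frac\pi{2m\eta}} .
\]
The integrand on the left is nonnegative, and $|x-z_0|\le3/m$ on $\Gamma$. By
\eqref{gamma} and \eqref{compare}, the left side is at least
\[
\frac{\delta\,(m\eta)^2}{72\,\Lambda^C}\,|\Omega(z_0)|\,\frac Hg .
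\]
As $\Omega(z_0)\ne0$ and $1/(m\eta)=2400\Lambda^3$, the lemma follows.
\end{proof}

\subsection*{The slopes of an accurate criterion}
Let $K\ge2$ with $4^K\le16m$. Let $a_{-K}<\dots<a_{-1}<a_1<\dots<a_K$ be
levels in $Y$, and let $d>0$ satisfy
\begin{equation}\label{spacing}
a_1-a_{-1}\ge2d,\qquad|a_{\pm(j+1)}-a_{\pm j}|\ge2^{1-j}d\quad(1\le j<K).
\end{equation}
Let $\mathscr F$ be the set of steps with values in these levels that take the
value $a_{-1}$ or $a_1$. Proposition \ref{prop-reg} applies to $\mathscr F$.
In this subsection we assume that $c$ is regular and that
\begin{equation}\label{accurate}
e_m(c,f)\le\frac{d^2}{mw}\quad\text{for all }f\in\mathscr F,
\end{equation}
where $w\ge w_0$ and $w_0$ is a large absolute constant.

Let $y_0$ be the midpoint of $a_{-1}$ and $a_1$. For $1\le j<K$, let
$y_{\pm j}$ be the midpoint of $a_{\pm j}$ and $a_{\pm(j+1)}$. Put
$t_i(x):=\partial_yc(x,y_i)$ and, for $1\le j<K$,
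\[
g_j:=t_j-t_{j-1},\qquad g_{-j}:=t_{-j+1}-t_{-j},\qquad
\rho_j:=\frac{400\cdot4^j}{mw}\le\frac{1600}w .
\]
The positive function $g_i$ is the increase of the slope of $c$ across the
level $a_i$. We measure its size by the least number $G_i$ such that
\[
|\{x\in J:\omega(x)g_i(x)>G_i\}|\le\rho_{|i|}/10
\]
for every interval $J\subset I$ of length $\rho_{|i|}$. These numbers are
positive and finite. Replacing $y$ by $1-y$ if necessary, we may assume that
$G:=G_{-1}\le G_1$. Define $1\le L_1\le\dots\le L_K$ by
\[
L_j:=\min\Big\{m,\ 1+\log\max_{1\le i\le j}\frac{G_i}G\Big\}\quad(j<K),
\qquad L_K:=m .
\]

\begin{proposition}\label{prop-slopes}
Under these assumptions the following hold.
\begin{enumerate}
\item[(i)] $L_2\ge\kappa w$.
\item[(ii)] $L_j\le2+C\big(4^j\max\{L_{j+1},4^j\}/w\big)^{1/2}$ for
$1\le j<K$.
\item[(iii)] If $c$ is autonomous, $m\ge20$ and $w\ge100\cdot4^K$, then
$L_j\le C_K\log(2L_{j+1})$ for $1\le j<K$.
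\end{enumerate}
\end{proposition}

\begin{proof}
For (i) and (ii) we compare the dual polynomials of two steps with nearby
jumps. Fix $j<K$ and a number $L$ with
\begin{equation}\label{admissible}
\max\{L_{j+1},\,720\,m\rho_j\}\le L\le m .
\end{equation}
By the definition of $G_j$, there is a closed interval $J\subset I$ of length
$\rho_j$ in which
\[
\Sigma:=\{x\in J:\omega g_j>0.9\,G_j\}\quad\text{satisfies}\quad
|\Sigma|>\rho_j/10 .
\]
Let $I'$ be the closure of a component of $I\setminus J$ of length at least
$1/3$. Replacing $x$ by $-x$ if necessary, we may assume that $I'$ lies to the
left of $J$. Let $x_*$ be their common endpoint.

For $\xi\in J$, let $f_\xi$ be the step from $a_{-1}$ to $a_{j+1}$ at $\xi$.
Let $p_\xi$ and $u_\xi$ be given by Proposition \ref{prop-reg}(a). By
\eqref{accurate}, the set $Z_\xi:=\{|u_\xi-f_\xi|\ge2^{-j-1}d\}$ has measure
at most $\rho_j/100$. Outside $Z_\xi$, \eqref{mono} and \eqref{spacing} give
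\begin{equation}\label{corridor}
t_{-1}\le p_\xi\le t_0\ \text{ for }x<\xi,\qquad
t_j\le p_\xi\le t_{j+1}\ \text{ for }x>\xi,
\end{equation}
where $t_K:=+\infty$. For $\xi<\xi'$ in $J$, put
$Q:=\omega\,(p_\xi-p_{\xi'})/G$. Outside $Z_\xi\cup Z_{\xi'}$ we then have
\begin{equation}\label{three}
\begin{aligned}
|Q|&\le\omega g_{-1}/G&&\text{for }x<\xi,\\
Q&\ge\omega g_j/G&&\text{for }\xi<x<\xi',\\
|Q|&\le\omega g_{j+1}/G&&\text{for }x>\xi',\text{ if }j+1<K .
\end{aligned}
\end{equation}

We apply Lemma \ref{lem-growth} with $\rho:=20\rho_j$, which is an integer
multiple of $\rho_1$ and of $4\rho_j$. In a subinterval of $I$ of length
$\rho$, the set $\{\omega g_{-1}>G\}$ has measure at most $\rho/10$, and so
does $J\cup Z_\xi\cup Z_{\xi'}$. Hence $\{|Q|\le1\}$ is $\rho$-dense in $I'$.
If $L<m$, then $j+1<K$ and $G_{j+1}\le e^LG$. Removing
$\{\omega g_{j+1}>G_{j+1}\}$ costs a further $\rho/10$, so $\{|Q|\le e^L\}$ is
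$\rho$-dense in $I$. Therefore
\begin{equation}\label{near}
|Q(x_*+z)|\le e^{C\sqrt{mL(\rho_j+|z|)}}\qquad(|z|\le L/(6m)).
\end{equation}

\emph{Proof of {\rm(i)}.} Take $j=1$ and $L=L_2$, and put
$\tau:=mL\rho_1=1600L_2/w$. We must show that $\tau\ge\kappa$, so we may
assume that $\tau\le1/720$. Then \eqref{admissible} holds. Split $J$ into two
intervals $J_1,J_2$, each containing half of $\Sigma$. The endpoints of $J$,
$J_1$ and $J_2$ give polynomials $Q$, $Q_1$ and $Q_2$ with $Q=Q_1+Q_2$. By
\eqref{three} and $G_1\ge G$, each $Q_i$ exceeds $0.9$ at some point
$x_i\in J_i$.

By \eqref{near}, $|Q_2|\le C$ within distance $1/(6mL)$ of $x_*$. Cauchy's
inequality gives $|Q_2'|\le CmL$ on $J$, so $Q_2(x_1)\ge0.9-C\tau$. Using
\eqref{near} for $Q$, we obtain
\[
1.8-C\tau\le Q(x_1)\le e^{C\sqrt\tau}.
\]
This forces $\tau\ge\kappa$.

\emph{Proof of {\rm(ii)}.} Take $L:=\min\{m,\max\{L_{j+1},4^j\}\}$. Since
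$4^j\le4m$, we have $L\ge4^{j-1}$, and \eqref{admissible} holds if $w_0$ is
large. Let $\xi,\xi'$ be the endpoints of $J$. Evaluating \eqref{three} and
\eqref{near} at a point of $\Sigma\cap(\xi,\xi')$ outside
$Z_\xi\cup Z_{\xi'}$ gives
\[
\log(G_j/G)\le1+C\big(4^j\max\{L_{j+1},4^j\}/w\big)^{1/2}.
\]
The right side is nondecreasing in $j$, and (ii) follows.

\emph{Proof of {\rm(iii)}.} Now the $t_i$ and $g_i$ are constants. We have
$\rho_{|i|}\le1/m$, and $\omega\ge1/2$ on $[0,1/m]$, so $g_i/2\le G_i\le g_i$.
Let $f$ be the step from $a_{-1}$ to $a_{j+1}$ at $0$, and let $p,u$ be given
by Proposition \ref{prop-reg}(a). Put
\begin{gather*}
h:=u-f,\qquad P:=p-c'(a_{-1}),\qquad g:=g_{-1},\qquad\delta:=2^{-K}d,\\
H:=t_j-c'(a_{-1}),\qquad B:=c'(a_{j+1})-c'(a_{-1}).
\end{gather*}
Then $g_1+\dots+g_j\le H<B$, so $L_j\le1+\log(2H/g)$. We may thus assume that
$H\ge4g$.

We check the hypotheses of Lemma \ref{lem-orth}. The function $h$ is
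orthogonal to $\R[x]_m$ by feasibility, and (a) follows from \eqref{mono}. By
\eqref{accurate}, $\int h^2\le\delta^2/(100m)$. Outside
$Z:=\{|h|\ge\delta\}$, the polynomial $p$ satisfies \eqref{corridor} with
$\xi=0$. This gives (b).

For (c), let $Q:=\omega P/g$. Then $|Q|\le1$ on $[-\frac12,0)\setminus Z$. If
$L_{j+1}<m$, then also
\[
|Q|\le1+(g_1+\dots+g_{j+1})/g\le Ke^{L_{j+1}}
\quad\text{a.e. on }I\setminus Z .
\]
Since $|Z|\le1/(100m)$, Lemma \ref{lem-growth} applies with $\rho=1/(36m)$ and
$L=\min\{m,L_{j+1}+\log K\}$. As $|\omega(z)|\ge\kappa$ for $|z|\le10/m$,
\eqref{global} gives (c) with $\Lambda=CL$. Lemma \ref{lem-orth} now yields
$H/g\le(CL)^C$, which proves (iii).
\end{proof}

\subsection*{Proof of Theorem \ref{th-all}}
We first prove a bound for any levels that satisfy \eqref{spacing}, with
$K\ge2$ and $4^K\le16m$. We claim that every criterion satisfies
\begin{equation}\label{general}
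\sup_{f\in\mathscr F}e_m(c,f)\ge\frac{d^2}{w_1\,m\,v},\qquad
v:=m^{1/(2^{K-1}-1)},
\end{equation}
where $w_1\ge w_0$ is an absolute constant.

Suppose not. By Proposition \ref{prop-reg}(b), some regular criterion
satisfies \eqref{accurate} with $w=w_1v$. Put $M_j:=4^jv^{2^{j-1}-1}$. Then
$L_K=m\le M_K$ and $4^jM_{j+1}/w=4M_j^2/w_1$. If $L_{j+1}\le M_{j+1}$,
Proposition \ref{prop-slopes}(ii) gives
\[
L_j\le2+CM_j/\sqrt{w_1}\le M_j,
\]
provided that $w_1$ is large. By downward induction $L_2\le16v$. For large
$w_1$ this contradicts Proposition \ref{prop-slopes}(i), and \eqref{general}
is proved.

Now take $K:=2+\lfloor\log m/\log4\rfloor$ and
$a_{\pm j}:=\frac12\pm\frac12(1-2^{-j})$. Then \eqref{spacing} holds with
$d=1/8$. Moreover $2^{K-1}-1\ge\sqrt m/2$, so $v\le m^{2/\sqrt m}<5$. The
lower bound follows from \eqref{general}.

For the upper bound let $c=y^2$. By Jensen's inequality, the solution of
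\eqref{lp} is the graph of the function $u$ of least $L^2$ norm in the convex
set of feasible functions. This set contains $f$. Let $\pi_m$ be the
orthogonal projection onto $\R[x]_m$. Since $\pi_mu=\pi_mf$,
\[
\|f-u\|_2^2\le\|f\|_2^2-\|u\|_2^2\le\|f\|_2^2-\|\pi_mf\|_2^2
=\|f-\pi_mf\|_2^2 .
\]
Compare $f$ with the polynomial
$\frac{a+b}2+\frac{b-a}2S_\nu(\frac{x-\xi}2)$, where $\nu$ is the largest odd
integer with $2\nu-1\le m$. By \eqref{sign}, the last quantity is at most
$C/m$. \qed

\subsection*{Proof of Theorem \ref{th-levels}}
Here $K=k+2$. For the lower bounds, discard one level if $N$ is odd, and
choose $d=d(A)$ so that \eqref{spacing} holds. Part (c) is \eqref{general}.

Next suppose that an autonomous criterion has $E_m(c,A)<d^2/(mw)$, where
$w\ge\max\{w_0,100\cdot4^K\}$. By Proposition \ref{prop-reg}(b), a regular
autonomous criterion satisfies \eqref{accurate}. Starting from $L_K=m$ and
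applying Proposition \ref{prop-slopes}(iii) $k$ times, we get
$L_2\le C_K\log_km$ for large $m$. Part (i) of that proposition then gives
$w\le C_K\log_km$. This proves the lower bounds in (a) and (b).

For the upper bounds, take $w:=\lfloor\frac1{40}\log_km\rfloor$ if $N$ is
even, and $w:=\lfloor(\frac1{80}\log_km)^{1/2}\rfloor$ if $N$ is odd. In both
cases $n_2\le\frac1{10}\log_km$. We have $n_{j+1}=w\,50^{n_j}\le100^{n_j}$ and
$100^{1/10}<e^{1/2}$. By induction, $n_j\le\frac1{10}\log_{K-j}m$ for
$2\le j\le K$ when $m$ is large. Hence $4n_j\le m$, and Theorem
\ref{th-upper} applies. \qed

\section{Conclusion}

On univariate steps with unknown values, the LP approach to graph recovery has
the same worst-case order of mean square error as the $L^2$ estimate, however
its criterion is chosen. Knowing a finite set of levels helps, but for
autonomous criteria and $2k+4$ levels the gain is only of order $\log_km$. A
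method that recovers all steps exactly must use more than a pointwise
criterion, for instance a penalty that couples different values of $x$.

Two questions remain open. For odd $N\ge5$, our upper and lower bounds on the
gain differ by a square root. For $N\ge5$, we do not know whether criteria
that depend on $x$ can have a better order than autonomous ones. The
difficulty is that Lemma \ref{lem-orth} relies on the slopes of $c$ being
independent of $x$.

\begin{thebibliography}{99}

\bibitem{bl1} J. M. Borwein, A. S. Lewis. Duality relationships for
entropy-like minimization problems. SIAM J. Control Optim. 29:325--338, 1991.

\bibitem{bl2} J. M. Borwein, A. S. Lewis. Convergence of best entropy
estimates. SIAM J. Optim. 1:191--205, 1991.

\bibitem{be} P. Borwein, T. Erd\'elyi. Polynomials and polynomial
inequalities. Springer, 1995.

\bibitem{cf} E. J. Cand\`es, C. Fernandez-Granda. Towards a mathematical
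theory of super-resolution. Comm. Pure Appl. Math. 67:906--956, 2014.

\bibitem{cm} M. Celentano, A. Montanari. Fundamental barriers to
high-dimensional regression with convex penalties. arXiv:1903.10603, 2019.

\bibitem{cd} C. Clason, T. B. T. Do. Convex regularization of discrete-valued
inverse problems. arXiv:1707.01041, 2017.

\bibitem{ck} C. Clason, K. Kunisch. Multi-bang control of elliptic systems.
Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 31:1109--1130, 2014.

\bibitem{gg} F. Gamboa, E. Gassiat. Sets of superresolution and the maximum
entropy method on the mean. SIAM J. Math. Anal. 27:1129--1152, 1996.

\bibitem{hl} D. Henrion, J. B. Lasserre. Graph recovery from incomplete moment
information. arXiv:2011.05170, 2020.

\bibitem{hlm} D. Henrion, J. B. Lasserre, M. Mevissen. Mean squared error
minimization for inverse moment problems. arXiv:1208.6398, 2012.

\bibitem{kn} M. G. Krein, A. A. Nudelman. The Markov moment problem and
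extremal problems. AMS, 1977.

\bibitem{levin} B. Ya. Levin. Distribution of zeros of entire functions.
Revised edition, AMS, 1980.

\bibitem{lewis} A. S. Lewis. Superresolution in the Markov moment problem.
J. Math. Anal. Appl. 197:774--780, 1996.

\bibitem{mao} Y. Mao. Reconstruction of binary functions and shapes from
incomplete frequency information. arXiv:1104.0446, 2011.

\bibitem{momgraph} S. Marx, E. Pauwels, T. Weisser, D. Henrion,
J. B. Lasserre. Semi-algebraic approximation using Christoffel--Darboux
kernel. Constr. Approx. 54:391--429, 2021.

\bibitem{ransford} T. Ransford. Potential theory in the complex plane.
Cambridge University Press, 1995.

\bibitem{stl} C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the
moment-SoS hierarchy. arXiv:2402.00436, 2024.

\bibitem{tyr} B. Tan, A. Yang, C. Rush. Spectral dependence of convex
regularization: fundamental limits under right-rotationally invariant designs.
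arXiv:2608.07432, 2026.

\bibitem{tgv} Y. Traonmilin, R. Gribonval, S. Vaiter. A theory of optimal
convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.

\end{thebibliography}

\end{document}
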